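\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{On Sharp Worst-Case Constants in the Precision - Redundancy Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A coder with $W$-bit registers replaces the probabilities
$p_1,\ldots,p_m$ of a memoryless source by fractions $f_i/t$, and it
may choose any denominator $t \leqslant T = 2^W$. We determine how much
this choice is worth in the worst case. When $T p_{\min} \to \infty$,
the least average redundancy $R_T$ and the least maximal redundancy
$R_T^*$ (in nats) satisfy
\begin{equation*}
R_T \leqslant \frac{1+o(1)}{24\,T^2}
\Bigl(\sum_{i=1}^m \frac{1}{p_i} - 1\Bigr)\,, \qquad
R_T^* \leqslant (1+o(1))\,\frac{m-1}{2\,T}\,,
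\end{equation*}
uniformly in $m$. An explicit example shows that both constants are
best possible for every $m \geqslant 2$. Either bound is asymptotically
attained near a given source if and only if the numbers $1/p_i$ are the
moduli of a partition of the integers into residue classes. In
particular, this happens near every dyadic source. For sources with
$p_{\min} \geqslant \rho$, where $\rho \leqslant 1/(2m)$ is fixed and
the target redundancy tends to zero, the choice of denominator lowers
the required value of $\log_2 T$ by one bit under the maximal
criterion. Under the average criterion, with $m \geqslant 3$, it lowers
it by $\frac12 \log_2 \frac{3(m-1)^2}{m(m-2)} + O(\rho)$ bits.
\end{abstract}

\section{Introduction}
Arithmetic coders and related algorithms describe a source by a table
of integer frequencies $f_1,\ldots,f_m$ with total $t$. Even with
unlimited delay, such a coder loses the divergence between the true
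probabilities and the fractions $f_i/t$. The width $W$ of its registers
limits the total to $t \leqslant T = 2^W$.

Reznik \cite{Reznik07} bounded this loss by about $m/(2t)$, and
proposed to reduce it by choosing $t$ well. Using Diophantine
approximation, he obtained redundancy $O(t^{-1-1/m})$ for $m>2$, and
$O(t^{-2})$ for $m=2$, along an infinite sequence of denominators. In
the binary case his constant comes from the theorem of Hurwitz, and it
improves when the source is not equivalent to the golden ratio. The
good denominators depend on the source, however, so these results give
no guarantee for a width that is fixed in advance.

The case of a prescribed total $t=T$ is now well understood. Optimal
tables can be computed efficiently
\cite{Reznik11,BochererGeiger,Szewczyk}. A quadratic expansion gives
redundancy $O(T^{-2})$ when the probabilities are bounded away from
zero (see, e.g., \cite{Szewczyk}). Without that restriction, Szewczyk
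\cite{Szewczyk} showed that the worst-case redundancy is
$\ln (T/(T-m+1))$; a related bound on probability ratios is given by
Luo, Gabrys and Farnoud \cite{Luo}. That worst case is approached by
almost deterministic sources, for which no smaller total helps.

We consider sources whose probabilities are large compared with $1/T$,
allow every total $t \leqslant T$, and ask:
\begin{itemize}
\item {\em How small a redundancy can be guaranteed at a given width,
and how many bits does the choice of the denominator save?\/}
\item {\em Near which sources is this guarantee tight?\/}
\end{itemize}
The orders of magnitude in the first question are the same as for a
prescribed total. Our contribution is the constants, together with
lower bounds that hold against all denominators at once. The answer to
the second question is given by exact covering systems of congruences,
which play here the part that the golden ratio plays in
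\cite{Reznik07}.

Several ingredients come from other fields. Our tables are obtained by
the apportionment rules of Webster and Adams \cite{BalinskiYoung}, and
the analysis of such rules at a random scale is developed by Janson
\cite{Janson}. Distances from a line to a lattice are the subject of
Schoenberg's billiard problems \cite{Schoenberg} and of
view-obstruction problems; see \cite{HenzeMalikiosis} for their
description by covering radii, and \cite{TanZhang} for recent Euclidean
results. For the uniform source, our two constants correspond to known
covering radii: those of the lattice $A_{m-1}^*$ \cite{ConwaySloane}
and of the standard terminal simplex \cite{GMS}.

Section~2 contains the definitions and the results, and Section~3
discusses their meaning for code design. The proofs, and the classical
facts that they use, are collected in Appendix~A.

\section{Definitions and Main Results}
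A {\em source\/} is a vector $p = (p_1,\ldots,p_m)$ of $m \geqslant 2$
positive numbers with sum~1. We write
\begin{equation*}
p_{\min} = \min_i p_i\,, \qquad S(p) = \sum_{i=1}^m \frac{1}{p_i}\,.
\end{equation*}
A {\em table\/} is a vector $f$ of $m$ positive integers, and
$t = \sum_i f_i$ is its {\em total}. Coding with the probabilities
$q = f/t$ has average and maximal redundancy
\begin{equation*}
D(p\,\|\,q) = \sum_i p_i \ln \frac{p_i}{q_i}\,, \qquad
D^*(p\,\|\,q) = \max_i\, \ln \frac{p_i}{q_i}\,.
\end{equation*}
The first is the criterion of \cite{Reznik07}. The second is the
largest excess length per symbol over all individual messages. For an
integer $T \geqslant m$ let
\begin{equation*}
R_T(p) = \min_{f:\ t \leqslant T} D(p\,\|\,f/t)\,, \qquad
R_T^*(p) = \min_{f:\ t \leqslant T} D^*(p\,\|\,f/t)\,.
\end{equation*}
From here on, $n_0$ is a sufficiently large absolute constant, and all
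constants implied by $O(\cdot)$ are absolute. In particular, they do
not depend on~$m$.

\subsection{Upper and Lower Bounds for Redundancy}
Our first result applies to every source, as soon as the smallest ideal
frequency $T p_{\min}$ is large.

\begin{theorem} \label{th:upper}
If $n = T p_{\min} \geqslant n_0$, then
\begin{align}
R_T(p) & \leqslant \frac{S(p)-1}{24\,T^2}
\left(1 + O\Bigl(\frac{\ln n}{n}\Bigr)\right), \label{eq:up} \\
R_T^*(p) & \leqslant \frac{m-1}{2\,T}
\left(1 + O\Bigl(\frac{\ln n}{n}\Bigr)\right). \label{eq:upstar}
\end{align}
Each bound is met by some table with $T - t = O(p_{\min}^{-1} \ln n)$.
\end{theorem}

For the lower bounds we use probabilities that are too close together
for any admissible denominator to resolve.

\begin{theorem} \label{th:lower}
Let $2 \leqslant k \leqslant m \leqslant T$. Suppose that $k$ of the
probabilities of $p$ form an arithmetic progression with difference
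$1/(kT)$ and largest term~$b$. Then
\begin{equation*}
R_T(p) \geqslant \frac{k^2-1}{24\,k\,T^2\,(b + 1/T)}\,, \qquad
R_T^*(p) \geqslant \ln\left(1 + \frac{k-1}{2\,T}\right).
\end{equation*}
\end{theorem}

For example, take $k=m$ and
\begin{equation}
p_i = \frac{1}{m} + \frac{2i-m-1}{2\,m\,T} \qquad (i = 1,\ldots,m)\,.
\label{eq:ramp}
\end{equation}
Here $b+1/T = (1+O(m/T))/m$ and $S(p) = m^2(1+O(m/T))$, while
$m/T \leqslant 1/n$. So this source attains both (\ref{eq:up}) and
(\ref{eq:upstar}) up to their error terms, and neither constant can be
lowered for any~$m$.

\subsection{Precision vs Redundancy in the Worst Case}
Let $\mathcal{P}_\rho$ be the class of $m$-ary sources with
$p_{\min} \geqslant \rho$. For comparison, let $\bar R_T$ and
$\bar R_T^*$ be the least redundancies when the total must equal~$T$.

\begin{theorem} \label{th:minimax}
Let $0 < \rho \leqslant 1/(2m)$ and $n = T\rho \geqslant n_0$, and put
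$\xi = (\ln n)/n$. Then
\begin{align}
\max_{\mathcal{P}_\rho} R_T^* & = \frac{m-1}{2\,T}\,(1+O(\xi))\,,
\label{eq:mmstar} \\
\max_{\mathcal{P}_\rho} R_T & =
\begin{cases}
\dfrac{1}{8\,T^2}\,(1+O(\xi))\,, & m = 2\,, \\[2ex]
\dfrac{m(m-2)}{24\,(m-1)\,\rho\,T^2}\,(1+O(\rho+\xi))\,,
& m \geqslant 3\,.
\end{cases} \label{eq:mm}
\end{align}
With a prescribed total, for all $m \geqslant 2$,
\begin{equation}
\max_{\mathcal{P}_\rho} \bar R_T^* = \ln \frac{T}{T-m+1}\,, \qquad
\max_{\mathcal{P}_\rho} \bar R_T =
\frac{m-1}{8\,\rho\,T^2}\,(1+O(\rho+\xi))\,. \label{eq:fixed}
\end{equation}
\end{theorem}

The formulas (\ref{eq:fixed}) follow from standard rounding arguments
(cf.\ \cite{Szewczyk,Luo}), and serve only as a baseline. Solving for
$T$ gives the register width $W = \lceil \log_2 T \rceil$ that is
necessary and sufficient.

\begin{corollary} \label{cor:width}
Fix $m$ and $0<\rho \leqslant 1/(2m)$, and let $R \to 0$. The least $T$
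that guarantees maximal redundancy at most $R$ on $\mathcal{P}_\rho$
satisfies
\begin{equation*}
\log_2 T = \log_2 \frac{m-1}{R} - 1 + o(1)\,.
\end{equation*}
The least $T$ that guarantees average redundancy at most $R$ satisfies
\begin{equation*}
\log_2 T =
\begin{cases}
\dfrac12 \log_2 \dfrac{1}{8R} + o(1)\,, & m=2\,, \\[2ex]
\dfrac12 \log_2 \dfrac{m(m-2)}{24\,(m-1)\,\rho\,R} + O(\rho) + o(1)\,,
& m \geqslant 3\,.
\end{cases}
\end{equation*}
\end{corollary}

Compared with a prescribed total, the limiting saving in $\log_2 T$
under the maximal criterion is exactly one bit. Under the average
criterion it is, up to $O(\rho)$,
\begin{equation*}
\frac12 \log_2 \frac{1}{\rho} \quad (m=2)\,, \qquad
\frac12 \log_2 \frac{3\,(m-1)^2}{m\,(m-2)} \quad (m \geqslant 3)\,.
\end{equation*}
The last expression equals 1 for $m=3$, and decreases to
$\frac12 \log_2 3 \approx 0.79$. Thus the binary alphabet is the only
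one for which the worst-case saving is unbounded.

\subsection{The Hardest Sources}
The example (\ref{eq:ramp}) approaches the uniform source as $T$ grows.
To locate all such examples, we define the local worst-case constants
\begin{equation*}
\kappa(p) = \limsup_{T \to \infty,\ p' \to p} T^2\, R_T(p')\,, \qquad
\kappa^*(p) = \limsup_{T \to \infty,\ p' \to p} T\, R_T^*(p')\,.
\end{equation*}
They have the following exact expressions, in which $\|x\|$ is the
distance from $x$ to the nearest integer and $\{x\}$ is the fractional
part of~$x$.

\begin{lemma} \label{lem:formula}
For every source $p$,
\begin{equation*}
\kappa(p) = \frac12 \max_{v \in \mathbb{R}^m}\, \inf_{s \in \mathbb{R}}
\sum_i \frac{\|v_i + s p_i\|^2}{p_i}\,, \qquad
\kappa^*(p) = \max_{v \in \mathbb{R}^m}\, \inf_{s \in \mathbb{R}}
\sum_i \{v_i + s p_i\}\,.
\end{equation*}
Each constant is a limit, over all integers $T \to \infty$, along
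sources $p' = p - u/T$ with a suitable fixed vector~$u$.
\end{lemma}

Restricting $T$ to powers of two therefore does not change the
constants.

We call $p$ a {\em covering source\/} if all the numbers $1/p_i$ are
integers and there are residue classes $a_i \pmod{1/p_i}$,
$i=1,\ldots,m$, that partition~$\mathbb{Z}$. Such partitions are known
as exact covering systems \cite[F14]{Guy}.

\begin{theorem} \label{th:extremal}
Every source satisfies $\kappa(p) \leqslant (S(p)-1)/24$ and
$\kappa^*(p) \leqslant (m-1)/2$. Moreover, the following are
equivalent:
\begin{itemize}
\item[(a)] $\kappa(p) = (S(p)-1)/24$;
\item[(b)] $\kappa^*(p) = (m-1)/2$;
\item[(c)] $p$ is a covering source.
\end{itemize}
\end{theorem}

Uniform sources are covering sources. So are all dyadic sources: take a
complete prefix code, and read each codeword as the least significant
binary digits of an integer. Hence the sources on which a Huffman code
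has no redundancy are limits of sources on which
Theorem~\ref{th:upper} is tight. On the other hand,
$(\frac12,\frac13,\frac16)$ is not a covering source, since classes
with coprime moduli always intersect.

For the maximal criterion we can also describe what lies below the
extreme value. Let $r(p)$ be the rank of the group of integer relations
$\{a \in \mathbb{Z}^m : \sum_i a_i p_i = 0\}$. It equals $m-1$ exactly
when $p$ is rational.

\begin{theorem} \label{th:rank}
Every source satisfies
\begin{equation}
\kappa^*(p) \leqslant \frac{r(p)}{2}\,, \label{eq:rank}
\end{equation}
and equality occurs for each rank $0,1,\ldots,m-1$. If $Q$ is a
positive integer, and $p$ is rational with least common denominator
greater than $Q^{m-1}$, then
\begin{equation}
\kappa^*(p) \leqslant \frac{m-2}{2} + \frac{m-1}{Q}\,.
\label{eq:discrete}
\end{equation}
Consequently, for each $m$ and $\varepsilon>0$, only finitely many
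$m$-ary sources have $\kappa^*(p) \geqslant (m-2)/2 + \varepsilon$.
\end{theorem}

In particular, for each $m$, the constant $(m-1)/2$ in
Theorem~\ref{th:extremal} can be replaced by a strictly smaller one
once the covering sources are excluded. This parallels the two values
of the binary constant in \cite[Theorem~2]{Reznik07}.

The inequality behind (\ref{eq:rank}), Lemma~\ref{lem:vectors} below,
also has a geometric meaning. It implies that an $r$-dimensional
lattice polytope with an interior lattice point has covering radius at
most $r/2$. This bound was conjectured by Codenotti, Santos and
Schymura \cite{CSS}, who proved it for $r \leqslant 3$ and showed it to
be equivalent to a conjecture in \cite{GMS}. We do not know whether the
general case has since been proved elsewhere, and we give a full proof.

\section{Conclusions}
When $T p_{\min}$ is large, the guarantees (\ref{eq:up}) and
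(\ref{eq:upstar}) are reached by examining the last
$O(p_{\min}^{-1}\ln (T p_{\min}))$ totals below $T$. By
Theorem~\ref{th:lower}, no wider Diophantine search can improve their
constants, although it may do much better on a particular source. For
$m \geqslant 3$ and small target redundancy, a designer who must fix
the width for the whole class $\mathcal{P}_\rho$ gains about one bit
from a free denominator.

We have not evaluated the term $O(\rho)$ in (\ref{eq:mm}), and our
results do not give the constants when $T\rho$ stays bounded. A sharp
analogue of Theorem~\ref{th:rank} for the average criterion also
remains to be found.

\appendix
\section{Proofs}
We use two elementary formulas. First, $D(p\,\|\,q)$ is the sum of the
nonnegative terms $p_i \ln (p_i/q_i) - p_i + q_i$, and by Taylor's
theorem
\begin{equation}
\frac{(p_i-q_i)^2}{2\max(p_i,q_i)} \leqslant
p_i \ln \frac{p_i}{q_i} - p_i + q_i \leqslant
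\frac{(p_i-q_i)^2}{2\min(p_i,q_i)}\,. \label{eq:taylor}
\end{equation}
Second, if $I$ is a nonempty set of symbols, $P = \sum_{i\in I} p_i$,
and $E = \sum_{i \in I} e_i$ for some real numbers $e_i$, then
\begin{equation}
\sum_{i \in I} \frac{(e_i - E p_i/P)^2}{p_i} =
\sum_{i \in I} \frac{e_i^2}{p_i} - \frac{E^2}{P}\,. \label{eq:proj}
\end{equation}

\subsection*{Proof of Theorem \ref{th:upper}}
We work with any $\rho \leqslant p_{\min}$ such that
$n = T\rho \geqslant n_0$. The theorem is the case $\rho = p_{\min}$.
Let $J = \lceil \log_2 n \rceil$, let $U_1,\ldots,U_J$ be independent
and uniform on $[0,1]$, and define the random scale
\begin{equation*}
s = T - \frac{2 + U_1 + \cdots + U_J}{\rho}\,.
\end{equation*}
Then $0 < T(1-(J+2)/n) \leqslant s \leqslant T - 2/\rho$. For every
$a \geqslant \rho$ and every measurable function
$h:\mathbb{R} \to [0,1]$ of period 1, we claim that
\begin{equation}
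\left| \mathbb{E}\, h(as) - \int_0^1 h \right| \leqslant \frac1n\,.
\label{eq:equi}
\end{equation}
Indeed, put $c = a/\rho \geqslant 1$. Each event
$cU_j < \lfloor c \rfloor$ has probability at least $1/2$, and given
this event, $cU_j$ is uniform modulo~1. Condition on which of the $J$
events occur. The $U_j$ remain independent, so $as$ is uniform modulo 1
if at least one of them occurs. None occurs with probability at most
$2^{-J} \leqslant 1/n$.

\medskip \noindent {\em Maximal redundancy.\/}
Let $f_i = \lceil s p_i \rceil$. Since $m \leqslant 1/\rho$, the total
satisfies $s \leqslant t < s+m \leqslant T$. Put
$\lambda(s) = t-s = \sum_i \{-s p_i\}$. Then
\begin{equation*}
D^*(p\,\|\,f/t) \leqslant \ln (t/s) \leqslant \lambda(s)/s\,.
\end{equation*}
Let $\gamma$ be the infimum of $\lambda$ over the range of~$s$. The
number $\lambda(s) - \gamma$ is nonnegative and congruent to
$-s-\gamma$ modulo~1. Hence
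\begin{equation*}
\gamma \leqslant \sum_i \{-s p_i\} - \{-s-\gamma\}\,.
\end{equation*}
Taking expectations and using (\ref{eq:equi}), we get
\begin{equation*}
\gamma \leqslant \frac{m-1}{2} + \frac{m+1}{n} \leqslant
\frac{m-1}{2}\left(1 + \frac{6}{n}\right).
\end{equation*}
Only finitely many tables arise, so one of them has
$D^* \leqslant \gamma / (T(1-(J+2)/n))$. This proves (\ref{eq:upstar}).

\medskip \noindent {\em Average redundancy.\/}
Let $I$ contain either all symbols or all but one, with
$|I| \geqslant 2$. Put $P = \sum_{I} p_i$ and $S_I = \sum_{I} 1/p_i$.
By the Cauchy--Schwarz inequality, $1/P \leqslant S_I/4$.

For $i \in I$ let $f_i$ be an integer nearest to $s p_i$, and put
$e_i = f_i - s p_i$, $E = \sum_I e_i$ and $s' = s + E/P$. Since
$E \equiv -sP \pmod 1$, formula (\ref{eq:proj}) gives
\begin{equation*}
\sum_{i \in I} \frac{(f_i - s' p_i)^2}{p_i} \leqslant
\sum_{i \in I} \frac{\|s p_i\|^2}{p_i} - \frac{\|sP\|^2}{P}\,.
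\end{equation*}
By (\ref{eq:equi}), the expectation of the right side is at most
\begin{equation*}
\frac{S_I - 1/P}{12} + \frac{S_I + 1/P}{n} \leqslant
\frac{S_I - 1/P}{12}\left(1 + \frac{20}{n}\right).
\end{equation*}
Fix an $s$ for which that side does not exceed this value. If there is
a symbol $i \notin I$, let $f_i$ be an integer nearest to $s' p_i$.

We have $|s'-s| \leqslant |I|/(2P) \leqslant 1/(2\rho)$. Also
$\sum_I f_i = s'P$, so $|t-s'| \leqslant 1/2$. It follows that
\begin{equation*}
T - \frac{J+3}{\rho} \leqslant t \leqslant T\,, \qquad
\left|\frac{f_i}{p_i} - t\right| \leqslant \frac{2}{\rho}
\quad \mbox{for all } i\,.
\end{equation*}
Thus $f_i/t = p_i(1+O(1/n))$, and in particular $f$ is a table. By
(\ref{eq:taylor}), and then by (\ref{eq:proj}) for the whole alphabet,
\begin{equation*}
D(p\,\|\,f/t) \leqslant
\frac{1+O(1/n)}{2\,t^2} \sum_i \frac{(f_i - t p_i)^2}{p_i} \leqslant
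\frac{1+O(1/n)}{2\,t^2} \sum_i \frac{(f_i - s' p_i)^2}{p_i}\,.
\end{equation*}
Therefore
\begin{equation}
R_T(p) \leqslant \frac{1+O((\ln n)/n)}{T^2}
\left( \frac{S_I - 1/P}{24} + \sum_{i \notin I} \frac{1}{8\,p_i}
\right). \label{eq:subset}
\end{equation}
Taking $I$ to be the whole alphabet gives (\ref{eq:up}). \qed

\subsection*{Proof of Theorem \ref{th:lower}}
Let $p_1 < \cdots < p_k$ be the progression, and let $q = f/t$ with
$t \leqslant T$. For $0 < \sigma \leqslant 1$ put
$x_i = T(q_i - \sigma p_i)$. For distinct $i,j \leqslant k$,
\begin{equation*}
x_i - x_j = \frac{T}{t}\,(f_i - f_j) - \frac{\sigma\,(i-j)}{k}\,.
\end{equation*}
This has absolute value at least $\sigma/k$ if $f_i = f_j$, and at
least $1 - (k-1)/k$ otherwise. So $x_1,\ldots,x_k$ are pairwise at
least $\sigma/k$ apart.

First take $\sigma = \exp(-D^*(p\,\|\,q))$. Then all $m$ numbers $x_i$
are nonnegative, and
\begin{equation*}
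T(1-\sigma) = \sum_{i=1}^m x_i \geqslant
\frac{\sigma}{k}\,(0 + 1 + \cdots + (k-1)) = \frac{\sigma\,(k-1)}{2}\,.
\end{equation*}
Hence $1/\sigma \geqslant 1 + (k-1)/(2T)$, which is the bound on
$R_T^*$.

Next take $\sigma = 1$, and put $y_i = \min(|x_i|,1)$. For
$i \leqslant k$ we have $\max(p_i,q_i) \leqslant b + |x_i|/T$. The
function $x^2/(b+x/T)$ increases for $x \geqslant 0$, so
(\ref{eq:taylor}) gives
\begin{equation}
D(p\,\|\,q) \geqslant \frac{1}{2\,T^2\,(b+1/T)} \sum_{i=1}^k y_i^2\,.
\label{eq:trunc}
\end{equation}
Renumber so that $|x_1| \leqslant \cdots \leqslant |x_k|$. For
$2 \leqslant j \leqslant k$, the set $\{x_1,\ldots,x_j\}$ has diameter
at least $(j-1)/k$ and at most $|x_{j-1}| + |x_j|$. As $(j-1)/k<1$, we
get $y_{j-1} + y_j \geqslant (j-1)/k$, and so
$y_{j-1}^2 + y_j^2 \geqslant (j-1)^2/(2k^2)$. Summing over
$j = k, k-2, \ldots$ yields
\begin{equation*}
\sum_{i=1}^k y_i^2 \geqslant
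\frac{(k-1)^2 + (k-3)^2 + \cdots}{2\,k^2} = \frac{k^2-1}{12\,k}\,.
\end{equation*}
Together with (\ref{eq:trunc}), this is the bound on $R_T$. \qed

\subsection*{Proof of Theorem \ref{th:minimax} and Corollary
\ref{cor:width}}
The source (\ref{eq:ramp}) belongs to $\mathcal{P}_\rho$, because
$1/m - 1/(2T) \geqslant \rho$. It gives the lower bounds in
(\ref{eq:mmstar}) and in the case $m=2$ of (\ref{eq:mm}). The upper
bound in (\ref{eq:mmstar}) was proved above.

For the upper bound with $m=2$, assume $p_1 \leqslant p_2$. Let
$f_1 = \lfloor T p_1 \rfloor$, let $t$ be an integer nearest to
$f_1/p_1$, and let $f_2 = t-f_1$. Then
$T - 2/\rho \leqslant t \leqslant T$, and
$|f_i - t p_i| \leqslant p_1/2$ for both symbols. Hence
$\sum_i (f_i - t p_i)^2/p_i \leqslant p_1/(4p_2) \leqslant 1/4$, and
(\ref{eq:taylor}) gives the claim.

Now let $m \geqslant 3$ and $k=m-1$. In (\ref{eq:subset}), leave a most
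probable symbol out of~$I$. Its term is at most $m/8$. The expression
$S_I - 1/P$ has partial derivatives $1/P^2 - 1/p_i^2 \leqslant 0$, so
\begin{equation*}
\frac{S_I - 1/P}{24} \leqslant \frac{k - 1/k}{24\,\rho} =
\frac{m(m-2)}{24\,(m-1)\,\rho}\,.
\end{equation*}
Since $m/8$ is at most $6\rho$ times this quantity, the upper bound in
(\ref{eq:mm}) follows. For the lower bound, apply
Theorem~\ref{th:lower} to $p_i = \rho + (i-1)/(kT)$, $i \leqslant k$,
for which $b + 1/T \leqslant \rho(1+2/n)$. These probabilities are at
most $2\rho$, so the remaining one is at least
$1 - 2(m-1)\rho \geqslant \rho$.

We turn to (\ref{eq:fixed}), and put $T_0 = T-m+1$. The integers
$\lceil T_0 p_i \rceil$ have sum at most $T$. Increasing them to total
$T$ gives $\bar R_T^* \leqslant \ln(T/T_0)$. Conversely, let
$p = z/T_0$, where the integers $z_i$ have sum $T_0$ and are as equal
as possible. Then $p \in \mathcal{P}_\rho$. Every table with total $T$
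has $f_i \leqslant z_i$ for some $i$, so equality holds.

For $\bar R_T$, let $U$ be uniform on $[0,1)$, and put
\begin{equation*}
f_i = \lfloor U + T(p_1+\cdots+p_i) \rfloor -
\lfloor U + T(p_1+\cdots+p_{i-1}) \rfloor\,.
\end{equation*}
The total is $T$. Each $f_i$ equals $\lfloor Tp_i \rfloor$ or
$\lceil Tp_i \rceil$ and has mean $Tp_i$, so its variance is at most
$1/4$. By (\ref{eq:taylor}),
$\bar R_T(p) \leqslant (1+O(1/n))\,S(p)/(8T^2)$, and
$S(p) \leqslant (m-1)/\rho + m$. For the lower bound, take
$Tp_i = \lceil n \rceil + 1/2$ for $i<m$. As before,
$p \in \mathcal{P}_\rho$. The estimate (\ref{eq:trunc}) applies to
these $m-1$ symbols, with $y_i \geqslant 1/2$ and
$b \leqslant \rho + 3/(2T)$.

Finally, the worst-case redundancies are positive for every $T$, so the
least admissible $T$ tends to infinity as $R \to 0$.
Corollary~\ref{cor:width} follows by solving (\ref{eq:mmstar}) and
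(\ref{eq:mm}) for~$T$. \qed

\subsection*{Proof of Lemma \ref{lem:formula}}
Let $H = \{x \in \mathbb{R}^m : \sum_i x_i = 0\}$, let
$\pi(x) = x - (\sum_i x_i)\,p$ be the projection onto $H$ along $p$,
and let $G = \pi(\mathbb{Z}^m)$. On $H$ define
\begin{equation*}
N(x) = \Bigl(\sum_i x_i^2/p_i\Bigr)^{1/2}, \qquad
N^*(x) = \max_i\, (-x_i/p_i)\,.
\end{equation*}
Both functions are convex, positively homogeneous, Lipschitz, and
positive on $H \setminus \{0\}$. For $x \in \mathbb{R}^m$,
\begin{equation*}
N(\pi x)^2 = \min_s \sum_i \frac{(x_i + s p_i)^2}{p_i}\,, \qquad
N^*(\pi x) = \min_{s:\ x + sp \geqslant 0}\ \sum_i (x_i + s p_i)\,.
\end{equation*}
Minimizing also over $x \in v + \mathbb{Z}^m$, we obtain
\begin{align}
\inf_s \sum_i \|v_i + s p_i\|^2/p_i & =
\inf_{g \in G} N(\pi v + g)^2\,, \nonumber \\
\Lambda(v) := \inf_s \sum_i \{v_i + s p_i\} & =
\inf_{g \in G} N^*(\pi v + g)\,. \label{eq:Lambda}
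\end{align}
These functions of $v$ are continuous and $\mathbb{Z}^m$-periodic, so
the maxima in the lemma exist.

As $p'$ and $q$ tend to $p$, we have
\begin{equation*}
D(p'\,\|\,q) = (\tfrac12 + o(1))\, N(q-p')^2\,, \qquad
D^*(p'\,\|\,q) = (1 + o(1))\, N^*(q-p')\,.
\end{equation*}
By Theorem~\ref{th:upper}, (\ref{eq:taylor}) and $D \leqslant D^*$, the
optimal fractions $q$ for $p'$ do tend to $p$ as $T \to \infty$ and
$p' \to p$. Let $M$ be either $N$ or $N^*$, and let
$c = \max_{u \in H} \inf_{g \in G} M(u+g)$. It remains to show that
$T \min_{f:\, t \leqslant T} M(f/t - p')$ has upper limit at most $c$,
and that it is at least $c$ along suitable sources $p' = p-u/T$.

Fix $\varepsilon>0$. By compactness, there is a finite set
$Z \subset \mathbb{Z}^m$ such that each $v \in [0,1]^m$ has some
$z \in Z$ with $M(\pi(v+z)) < c + \varepsilon$. Let the integer $B$
bound $|\sum_i (v_i+z_i)|$ on $[0,1]^m \times Z$. Given $p'$ and $T$,
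put $v_i = \{-(T-B)p_i'\}$, choose $z$ for this $v$, and let
$f = (T-B)p' + v + z$. This is an integer vector, and it is positive
for large $T$ and $p'$ near~$p$. Its total is $t = T-B+\beta$, where
$\beta = \sum_i (v_i+z_i)$. So $T - 2B \leqslant t \leqslant T$, and
\begin{equation*}
f - t p' = \pi(v+z) + \beta\,(p - p')\,.
\end{equation*}
Hence $T\,M(f/t - p') \leqslant c + \varepsilon + o(1)$.

For the other direction, take a point of $H$ at which the maximum $c$
is attained. The infimum over $G$ is attained on the closure of $G$,
which is a group. Translating by the minimizing element, we find
$u \in H$ with
\begin{equation*}
M(u) = c \leqslant M(u+g) \qquad \mbox{for all } g \in G\,.
\end{equation*}
By convexity, $M(u + \theta g) \geqslant c$ for all
$\theta \geqslant 1$ as well. For large $T$, the vector $p' = p - u/T$
is a source, and every table with $t \leqslant T$ satisfies
\begin{equation*}
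T\,M(f/t - p') = M\bigl(u + (T/t)\,\pi(f)\bigr) \geqslant c\,.
\end{equation*}
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:extremal}}
By the mean of a function $w$ we understand
$\lim_{L \to \infty} L^{-1}\int_0^L w$. We need a basic property of
almost periodic functions \cite{Bohr}.

\begin{fact} \label{fact:bohr}
If a finite sum of continuous periodic functions on $\mathbb{R}$ is
nonnegative and has mean zero, then it vanishes identically.
\end{fact}

\noindent {\em Average redundancy.\/}
Fix $v$, and put $F(s) = \sum_i \|v_i + s p_i\|^2/p_i$ and
$\gamma = \inf F$. By shifting $s$, we may assume that
$\sum_i v_i = 0$. Let $e_i \in [-\frac12,\frac12)$ be congruent to
$v_i + s p_i$ modulo~1. Then $E = \sum_i e_i \equiv s \pmod 1$, and by
(\ref{eq:proj})
\begin{equation*}
\gamma \leqslant F(s-E) \leqslant F(s) - E^2 \leqslant
F(s) - \|s\|^2\,.
\end{equation*}
The right side has mean $(S(p)-1)/12$. By Lemma~\ref{lem:formula}, this
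gives $\kappa(p) \leqslant (S(p)-1)/24$.

If (a) holds, then $\gamma = (S(p)-1)/12$ for some $v$, and
Fact~\ref{fact:bohr} gives $F(s) = \gamma + \|s\|^2$ for all~$s$. The
derivative of the $i$-th term of $F$ jumps by $-2$ at the points of an
arithmetic progression with difference $1/p_i$, and is continuous
elsewhere. The derivative of $\|s\|^2$ jumps by $-2$ on
$\mathbb{Z} + \frac12$. So the $m$ progressions partition
$\mathbb{Z} + \frac12$, which is (c).

Conversely, if (c) holds, choose $v \in \mathbb{R}^m$ so that these
progressions partition $\mathbb{Z} + \frac12$. Then $F(s) - \|s\|^2$ is
continuously differentiable. Off $\mathbb{Z} + \frac12$ its second
derivative is $2\sum_i p_i - 2 = 0$. Being bounded, it is constant, and
it equals its mean $(S(p)-1)/12$. This gives (a).

\medskip \noindent {\em Maximal redundancy.\/}
Fix $v$, and put $\lambda(s) = \sum_i \{v_i + s p_i\}$ and
$\gamma = \inf \lambda$. By shifting $s$, we may assume that
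$\sum_i v_i = \gamma$. Then $\lambda(s) - \gamma$ is nonnegative and
congruent to $s$ modulo~1, so
\begin{equation*}
w(s) = \lambda(s) - \gamma - \{s\} \geqslant 0\,.
\end{equation*}
The mean of $w$ is $(m-1)/2 - \gamma$. Therefore, for every source and
every $v$,
\begin{equation}
\inf_s \sum_{i=1}^m \{v_i + s p_i\} \leqslant \frac{m-1}{2}\,,
\label{eq:saw}
\end{equation}
that is, $\kappa^*(p) \leqslant (m-1)/2$.

If (b) holds, then $w$ has mean zero for some~$v$. Apply
Fact~\ref{fact:bohr} to the function $s \mapsto \int_s^{s+1} w$. It
shows that $w=0$ almost everywhere, and hence everywhere by right
continuity. The $i$-th term of $\lambda$ jumps by $-1$ on a progression
with difference $1/p_i$, and $\{s\}$ jumps by $-1$ on~$\mathbb{Z}$. So
the progressions partition $\mathbb{Z}$, which is (c).

Conversely, if (c) holds, choose $v$ so that they do. Then
$\lambda(s) - \{s\}$ is continuous, and has derivative zero
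off~$\mathbb{Z}$. It equals its mean $(m-1)/2$, which gives (b). \qed

\subsection*{Proof of Theorem \ref{th:rank}}
We first extend (\ref{eq:saw}) from one linear dependence to several.

\begin{lemma} \label{lem:vectors}
Let $u_1,\ldots,u_m$ span a real vector space of dimension $r$, and
suppose that $\sum_i p_i u_i = 0$ with all $p_i>0$. For every vector
$x$ of the space and every $\varepsilon>0$, there are numbers
$w_i \geqslant 0$ such that
\begin{equation*}
x - \sum_i w_i u_i \in \sum_i \mathbb{Z}\, u_i\,, \qquad
\sum_i w_i \leqslant \frac{r}{2} + \varepsilon\,.
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $r$; the case $r=0$ is trivial. For $r>0$, choose a
minimal nonempty set $I$ of indices of nonzero vectors that admits a
dependence $\sum_I a_i u_i = 0$ with all $a_i>0$. Normalize it so that
$\sum_I a_i = 1$. Every dependence among these vectors is proportional
to this one. Otherwise, adding a suitable multiple of another
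dependence would give a nonzero nonnegative dependence with smaller
support. So their span $L$ has dimension $|I|-1 \geqslant 1$.

Apply the induction hypothesis modulo~$L$. It shows that, modulo
$\sum_i \mathbb{Z} u_i$, the vector $x$ is congruent to
$\sum_i w_i' u_i + x'$, where $x' \in L$, $w_i' \geqslant 0$ and
$\sum_i w_i' \leqslant (r-|I|+1)/2 + \varepsilon/2$. Write
$x' = \sum_I v_i u_i$. For every $s$, this vector is congruent to
$\sum_I \{v_i + s a_i\}\,u_i$. By (\ref{eq:saw}) for the source
$(a_i)_{i \in I}$, we can choose $s$ so that these coefficients have
sum at most $(|I|-1)/2 + \varepsilon/2$. Adding the two representations
proves the lemma.
\end{proof}

Let $V \subseteq \mathbb{R}^m$ be any subspace containing $p$, and
apply the lemma to the images of the unit vectors in $\mathbb{R}^m/V$.
We find that every $v \in \mathbb{R}^m$ has a representation
\begin{equation}
v \in w + V + \mathbb{Z}^m\,, \qquad w \geqslant 0\,, \qquad
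\sum_i w_i \leqslant \frac{m - \dim V}{2} + \varepsilon\,.
\label{eq:rep}
\end{equation}
Recall that $\kappa^*(p) = \max_v \Lambda(v)$. The function $\Lambda$
in (\ref{eq:Lambda}) is continuous and invariant under
$\mathbb{Z}^m + \mathbb{R}p$. It satisfies
$\Lambda(w) \leqslant \sum_i w_i$ whenever $w \geqslant 0$. We combine
this with two classical theorems (see \cite[Chapters I and
III]{Cassels}).

\begin{fact}[Kronecker] \label{fact:kronecker}
The closure of $\mathbb{Z}^m + \mathbb{R}p$ is $\mathbb{Z}^m + V$,
where $V$ is the orthogonal complement of the integer relations of~$p$.
\end{fact}

\begin{fact}[Dirichlet] \label{fact:dirichlet}
For every positive integer $Q$ there are integers
$1 \leqslant t \leqslant Q^{m-1}$ and $z_1,\ldots,z_{m-1}$ such that
$|z_i - t p_i| < 1/Q$ for all $i<m$.
\end{fact}

The subspace $V$ in Fact~\ref{fact:kronecker} has dimension $m-r(p)$,
and $\Lambda$ is invariant under $\mathbb{Z}^m + V$ by continuity. So
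(\ref{eq:rep}) gives (\ref{eq:rank}).

To attain equality with a given rank $r$, take
$p_1 = \cdots = p_{r+1}$, with $p_{r+1},\ldots,p_m$ linearly
independent over~$\mathbb{Q}$. Then $r(p)=r$. For $r=0$ there is
nothing more to prove. For $r \geqslant 1$, replace the equal
probabilities by a progression with the same sum and with difference
$1/((r+1)T)$. Theorem~\ref{th:lower} then gives
$\kappa^*(p) \geqslant r/2$.

To prove (\ref{eq:discrete}), take $t$ and $z_i$ from
Fact~\ref{fact:dirichlet}, and put $z_m = t - \sum_{i<m} z_i$ and
$y = z - tp$. The coordinates of $y$ have sum zero. Also $y \neq 0$,
since $t$ is smaller than the least common denominator of~$p$. Write
$y = y^+ - y^-$ with nonnegative vectors of disjoint supports. They
have the same coordinate sum. One of them is supported on the indices
$i<m$, so this sum is at most $(m-1)/Q$.

Given $v$, apply (\ref{eq:rep}) to $v - y^-$ and to the plane $V$
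spanned by $p$ and~$y$. Modulo $\mathbb{Z}^m + \mathbb{R}p$, we get
$v \equiv w + y^- + \theta y$ for some real~$\theta$. Since $y$ itself
belongs to $\mathbb{Z}^m + \mathbb{R}p$, we may take
$0 \leqslant \theta < 1$. Then
\begin{equation*}
\Lambda(v) = \Lambda\bigl(w + \theta y^+ + (1-\theta)\,y^-\bigr)
\leqslant \frac{m-2}{2} + \varepsilon + \frac{m-1}{Q}\,,
\end{equation*}
which proves (\ref{eq:discrete}).

Finally, a source with $\kappa^*(p) \geqslant (m-2)/2 + \varepsilon$ is
rational by (\ref{eq:rank}), and its denominator is bounded in terms of
$m$ and $\varepsilon$ by (\ref{eq:discrete}). There are only finitely
many such sources. \qed

\end{document}
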